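\documentclass[pre,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\TT}{\mathbb T}

\begin{document}

\title{Finite size corrections to the spectrum of regular random graphs:\\ the loop expansion down to the level spacing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For the uniform simple regular graph with $N$ vertices and fixed degree $c\ge3$, we prove that the averaged resolvent has an expansion to all orders in $1/N$ at any distance $\eta\ge2/N$ from a compact part of the bulk. The remainder after order $q$ is $O(N^{-q-1}/\eta+e^{-\kappa N\eta})$. Together with the recent bulk universality theorem, this shows that the mean number of eigenvalues in a bulk interval equals the Kesten-McKay term, plus the integral of the correction predicted by Metz, Parisi and Leuzzi, plus $o(1)$. The resolvent expansion also holds for the Anderson model in two cases. In the first, the potential is weak and bounded, with an arbitrary law, and the energy is in the bulk. In the second, it has any strength and a bounded, piecewise continuous, rapidly decaying density, and the energy is at distance less than $2\sqrt{c-1}$ from its support. In the second case we also obtain the constant term of the counting function, whether or not the states are localized. For Gaussian disorder the density of states has a pointwise expansion to all orders.
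\end{abstract}

\maketitle

\section{Introduction}

Random regular graphs are the standard finite version of the Bethe lattice. They have no boundary, and the neighborhood of a typical vertex is a tree. Many of their spectral properties can therefore be computed when the number $N$ of vertices is infinite. The eigenvalue distribution of the adjacency matrix tends to the Kesten-McKay (KM) law \cite{Kesten,McKay}, and that of the Anderson model follows from a self-consistent equation \cite{AAT}. A finite graph differs from the tree by its loops, and the expansion in $1/N$ measures their effect.

Metz, Parisi and Leuzzi \cite{MPL} computed the first term of this expansion with replicas. For degree $c=K+1$ and $|\lambda|<\lambda_b=2\sqrt K$, they found that the KM density is corrected by $\rho_1/N$, where
\begin{equation}
\rho_1(\lambda)=\frac{1}{\pi\sqrt{\lambda_b^2-\lambda^2}}\,\Re\sum_{L\ge3}\frac{K^Lg^L}{1-g^L},\qquad
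g=\frac{\lambda+i\sqrt{\lambda_b^2-\lambda^2}}{2K}.
\label{mpl}
\end{equation}
This sum over loop lengths diverges. They gave it a value by summing two geometric series formally, and the result matches numerical histograms. They proposed the Anderson model as the next case to study.

Rigorous work has controlled either smooth averages or the leading order. Johnson's theorem \cite{Johnson}, which is consistent with eq.~(\ref{mpl}), concerns test functions analytic in a large ellipse. Lee \cite{Lee} extended its method to fluctuations on scales much larger than $1/\ln N$. For models built from random permutations, the polynomial method gives all orders for smooth test functions, with errors that involve more derivatives at each order \cite{CGTV,block}. On short scales, the local law and rigidity estimates \cite{HY,HMY} determine the number of eigenvalues in an interval up to $N^{o(1)}$. The local statistics in the bulk are now known to be those of the Gaussian orthogonal ensemble \cite{HHW,OAI}, also for weak box disorder \cite{OAI2}. These results do not resolve the term of order one in the number of eigenvalues in an interval, which is what eq.~(\ref{mpl}) predicts. For the Anderson model the leading order was studied in \cite{Geisinger}, and loop corrections have been computed by non-rigorous methods \cite{Baroni,RTV}.

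Here we prove that the loop expansion holds down to the level spacing. For $z=\lambda-i\eta$ with $\eta\ge2/N$, the averaged resolvent satisfies
\begin{equation}
R^{(N)}(z)=\sum_{k=0}^{q}\frac{R_k(z)}{N^k}+O\Big(\frac{1}{N^{q+1}\eta}+e^{-\kappa N\eta}\Big)
\label{main}
\end{equation}
for every $q$ (Theorem~\ref{t1}). This holds on compact parts of the KM bulk, without disorder or with weak bounded disorder of any law. It also holds at any disorder strength if the potential has a bounded, piecewise continuous and rapidly decaying density, at energies closer than $\lambda_b$ to its support. For box and Gaussian disorder this is the whole interior of the spectrum of the tree, including any mobility edge in it \cite{AL}.

We then reach the real axis. Without disorder, and for the densities just described, the mean number of eigenvalues in an interval $[\lambda,\lambda']$ of allowed energies is
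\begin{equation}
N\int_\lambda^{\lambda'}\rho_0+\int_\lambda^{\lambda'}\rho_1+o(1),
\label{interval}
\end{equation}
where $\rho_0$ is the density of states of the tree and $\rho_1$ is a resummed loop series (Theorem~\ref{t2}). Without disorder $\rho_1$ is given by eq.~(\ref{mpl}), so the prediction of \cite{MPL} holds for sharp intervals. This case is the only place where we use bulk universality \cite{HHW}. For Gaussian and similarly smooth disorder, the density itself has an expansion to all orders (Theorem~\ref{t3}).

The proof starts far from the real axis, where the loop expansion converges. We keep a number of orders proportional to $N$, so that the error is exponentially small there. We then show that the truncated sum stays bounded down to $\eta=1/N$, and the maximum principle carries the error estimate toward the axis.

Several ingredients are borrowed. The expansion is a version of the loop calculus and of the $M$-layer construction \cite{CC,Lucibello,Altieri}. Grouping subgraphs by shape and summing over lengths is familiar from Friedman's work \cite{Friedman}. The transfer operators come from the supersymmetric formalism, as used by Acosta and Klein \cite{AK,Klein}.

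The paper is organized as follows. Section~\ref{s2} defines the model. Section~\ref{s3} writes the resolvent as a sum over diagrams, and Sec.~\ref{s4} resums the chains that form their edges. The theorems are stated and proved in Sec.~\ref{s5}, and Sec.~\ref{s6} contains final remarks. Appendix~\ref{aA} analyzes the transfer operator in the presence of disorder. Appendix~\ref{aB} relates its kernels to functionals on holomorphic functions.

\section{The ensemble of random regular graphs and the disorder}\label{s2}

Fix $c\ge3$, and put $K=c-1$ and $\lambda_b=2\sqrt K$. Let $A$ be the adjacency matrix of a uniformly chosen simple $c$-regular graph on $N$ vertices, with $N$ large and $cN$ even. We study $H=A+V$, where $V$ is diagonal with independent, identically distributed real entries, independent of $A$. The letter $V$ also denotes a generic entry, and $\langle\cdots\rangle$ is the average over all randomness.

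Let $\rho^{(N)}$ be the averaged empirical distribution of the eigenvalues of $H$. With the conventions of \cite{MPL},
\begin{equation}
R^{(N)}(z)=\int\frac{\rho^{(N)}(dx)}{z-x}=\big\langle(z-H)^{-1}_{11}\big\rangle,\qquad z=\lambda-i\eta,\quad\eta>0.
\end{equation}
Thus $\Im R^{(N)}>0$.

The \emph{cavity field} $g=g(z)$ is the root entry of the resolvent of the same model on the infinite rooted tree in which each vertex has $K$ children. It is holomorphic in $z$, with $\Im g>0$ and $|g|\le1/\eta$. If $g_1,g_2,\dots$ are independent copies, then
\begin{equation}
g\overset{d}{=}\frac{1}{z-V-g_1-\dots-g_K}.
\label{rde}
\end{equation}
The function $R_0(z)=\langle(z-V-g_1-\dots-g_c)^{-1}\rangle$ is the Stieltjes transform of the density of states $\rho_0$ of the Bethe lattice. For $V=0$, $g$ is the root of $Kg^2-zg+1=0$ with $\Im g>0$. In that case $|g|\le K^{-1/2}$, $R_0=g/(1-g^2)$, and $\rho_0$ is the KM law.

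We fix a compact interval $I$ and make one of two assumptions.
\begin{itemize}
\item[(A)] $I\subset(-\lambda_b,\lambda_b)$ and $|V|\le V_0$ almost surely, where $V_0=V_0(c,I)>0$ is small enough. The law of $V$ is otherwise arbitrary, and $V=0$ is allowed.
\item[(B)] $V$ has a bounded, piecewise continuous density $p$ that decays faster than every power, and $\Prob(|V-\lambda|<\lambda_b)>0$ for all $\lambda\in I$.
\end{itemize}
The conditions on $\lambda$ are open, so they hold on the closure of a bounded open interval $I'\supset I$. We work in the rectangle
\begin{equation}
\Omega=\{\lambda-i\eta:\ \lambda\in I',\ 0<\eta<2\eta_0\},
\end{equation}
where $\eta_0$ depends only on $c$ and is chosen in Sec.~\ref{s3}. Positive constants $C,\kappa$ may change from line to line and never depend on $N$. In Sec.~\ref{s3} they depend only on $c$.

\section{The cavity expansion and the sum over diagrams}\label{s3}

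\subsection{Cutting the edges}

Give each vertex $c$ half-edges, and let $\cP$ be a uniform pairing of the $cN$ half-edges. The probability $\pi_N$ that $\cP$ has no self-loops or multiple edges tends to $e^{-(c^2-1)/4}$. Conditioned on this event, $\cP$ gives a uniform simple graph \cite{Bollobas}. We call vertex $1$ the root.

For a partial pairing $S$, let $A_S$ be its adjacency matrix, with self-loops counted twice. Attach an independent cavity field to each half-edge. Let $\Sigma_S$ be the diagonal matrix whose entry at a vertex is the sum of the fields on its unpaired half-edges. Define
\begin{equation}
\mathcal G(S)=\big\langle(z-V-A_S-\Sigma_S)^{-1}_{11}\big\rangle,\qquad
w(S)=\sum_{S'\subset S}(-1)^{|S\setminus S'|}\mathcal G(S'),\qquad
\chi(D)=\sum_{D'\subset D}(-1)^{|D\setminus D'|}\mathbf 1_{D'\text{ simple}}.
\end{equation}
Since $w(\emptyset)=R_0$, M\"obius inversion gives the finite identity
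\begin{equation}
\pi_N\,(R^{(N)}-R_0)=\sum_{S\ne\emptyset}\sum_Dw(S)\,\chi(D)\,\Prob(S\cup D\subset\cP).
\label{mobius}
\end{equation}

\begin{lemma}\label{l1}
For $S\neq\emptyset$, $w(S)=0$ unless $S$ is connected, contains the root, and has no other vertex of degree one. Also $|\chi(D)|\le2^{|D|}$, and $\chi(D)=0$ unless every edge of $D$ is a self-loop or is parallel to another edge of $D$. For $\eta\ge2c$,
\begin{equation}
|w(S)|\le\frac2\eta\Big(\frac{2c}{\eta}\Big)^{|S|}.
\label{wbound}
\end{equation}
\end{lemma}

\begin{proof}
An alternating sum vanishes if the presence of some edge never affects the summand. For $w$, this is the case for an edge outside the component of the root. By eq.~(\ref{rde}) it is also the case for an edge leading to a non-root vertex of degree one. For $\chi$, it is the case for an edge that is neither a self-loop nor parallel to another edge.

For the bound, expand the resolvent in powers of $A_{S'}+\Sigma_{S'}$, which has norm at most $c$. This matrix is $\Sigma_S$ plus one term for each edge of $S$, and that term depends only on whether the edge is in $S'$. A monomial of degree less than $|S|$ omits some edge and cancels. The rest is at most $2^{|S|}\sum_{l\ge|S|}c^l\eta^{-l-1}$.
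\end{proof}

\subsection{Counting the diagrams}

Consider a pair $(S,D)$ allowed by Lemma~\ref{l1}. Its \emph{skeleton} consists of the root, the vertices touched by $D$, and the vertices of degree at least three in $S$. The edges of $S\setminus D$ form \emph{chains}, which join skeleton vertices through $\ell\ge0$ interior vertices of degree two.

Label the skeleton by $1,\dots,v$, with the root first, and replace each chain by one edge. The result is a \emph{diagram} $\Gamma$. It is a partial pairing of the half-edges of $v$ labeled vertices, with each edge marked as a chain, an edge of $D\cap S$, or an edge of $D\setminus S$. Let $n$ be the number of chains, $m=|D|$, and $r=n+m-v+1$. Then
\begin{equation}
2r=\deg(1)+\sum_{x=2}^v(\deg(x)-2),
\label{euler}
\end{equation}
and every summand is nonnegative. Consequently
\begin{equation}
r\ge1,\qquad v\le1+2r+m,\qquad r-m\le n\le3r.
\label{sizes}
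\end{equation}

The lengths $\boldsymbol\ell=(\ell_1,\dots,\ell_n)$ are free, and $w(S)$ is a function $w_\Gamma(\boldsymbol\ell)$. Put $L=\ell_1+\dots+\ell_n$. There are $(N-1)(N-2)\cdots(N-v+1-L)$ ways to place the vertices, and $(cK)^L$ ways to choose the interior half-edges. Each pair $(S,D)$ arises $(v-1)!$ times, and has probability $\prod_{l=1}^{n+m+L}(cN-2l+1)^{-1}$. Equation~(\ref{mobius}) becomes
\begin{equation}
\pi_N\,(R^{(N)}-R_0)=\sum_\Gamma u_\Gamma N^{-r}\sum_{\boldsymbol\ell}\alpha(L)K^Lw_\Gamma(\boldsymbol\ell),
\label{exact}
\end{equation}
where
\begin{equation}
u_\Gamma=\frac{\chi(D)\,c^{-n-m}}{(v-1)!},\qquad
\alpha(L)=\prod_{l=1}^{v-1+L}\Big(1-\frac lN\Big)\prod_{l=1}^{n+m+L}\Big(1-\frac{2l-1}{cN}\Big)^{-1},
\label{alpha}
\end{equation}
and $\alpha(L)=0$ for $v+L>N$. We write $\alpha$ as a Newton series,
\begin{equation}
\alpha(L)=\sum_{j\ge0}\alpha_j\binom Lj,\qquad\alpha_j=\sum_{l=0}^j(-1)^{j-l}\binom jl\alpha(l).
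\end{equation}

\begin{lemma}\label{l2}
The sum of $|u_\Gamma|$ over the diagrams with given $r$ and $m$ is at most $C^{r+m}r!/\sqrt{m!}$. We always have $|\alpha_j|\le C^{r+m+j}$. If $r+m+j\le N/C$, then $|\alpha_j|\le C^{r+m+j}(j/N)^{j/2}$.
\end{lemma}

\begin{proof}
Fix $v$. The half-edges can be marked in at most $4^{cv}$ ways. Pair them one at a time. There are at most $cv$ choices for a chain, and for the first edge of $D$ between two distinct vertices. There are at most $m/2$ such first edges, and every other edge of $D$ has at most $c^2$ choices. So there are at most $C^vv^{n+m/2}$ diagrams, of total weight at most $C^vv^{r-m/2}$. Now use $v^r\le e^vr!$, $m\le cv$ and eq.~(\ref{sizes}).

For $k\le cN/2$ we have $\prod_{l\le k}[1-(2l-1)/cN]\ge k!/(2k)^k$. Hence $0\le\alpha(L)\le C^{r+m+L}$, which gives the first bound on $\alpha_j$.

For the second we may take $j\ge1$. Write the products in eq.~(\ref{alpha}) as ratios of gamma functions. This extends $\alpha$ holomorphically to $|L|\le N/4$, where Stirling's formula gives $|\ln\alpha(L)|\le C(|L|+r+m)^2/N$. The bound follows from
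\[
\alpha_j=\frac{j!}{2\pi i}\oint_{|L|=\sqrt{jN}}\frac{\alpha(L)\,dL}{L(L-1)\cdots(L-j)}.\qedhere
\]
\end{proof}

For large $\eta$ we can now rearrange eq.~(\ref{exact}) as
\begin{equation}
\pi_N\,(R^{(N)}-R_0)=\sum_{\Gamma,j}u_\Gamma N^{-r}\alpha_jW_{\Gamma,j}(z),\qquad
W_{\Gamma,j}=\sum_{\boldsymbol\ell}\binom LjK^Lw_\Gamma(\boldsymbol\ell).
\label{series}
\end{equation}
Indeed, let $\eta\ge\eta_0\ge8c^2$. Equation~(\ref{wbound}) and $\binom Lj\le2^L\mathbf 1_{L\ge j}$ give $|W_{\Gamma,j}|\le2\eta_0\eta^{-2}(8c^2/\eta_0)^{n+j}$, and $n\ge r-m$. Only diagrams with $v\le N$ contribute. For these $r\le cN$, so $r!N^{-r}\le C^r/N$. By Lemma~\ref{l2} we can therefore fix $\eta_0=\eta_0(c)$ such that
\begin{equation}
\sum_{\Gamma\text{ with given }r,m}\big|u_\Gamma N^{-r}\alpha_jW_{\Gamma,j}\big|\le\frac{C\,2^{-r-m-j}}{N\eta^2}\qquad(\eta\ge\eta_0).
\label{far}
\end{equation}
The same bound holds with $|w_\Gamma|$ in place of $w_\Gamma$.

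\section{The transfer operator and the resummation of the chains}\label{s4}

Near the real axis the sums defining $W_{\Gamma,j}$ may diverge. We continue them analytically, with a bound that is only exponential in the size of the diagram. For this we treat each chain as a functional acting on the rest of the diagram.

\subsection{Chains as functionals}

Let $\mathfrak H$ be the set of complex symmetric $2\times2$ matrices $M$ with $\Im M\ge0$. Let $\mathcal A$ be the space of bounded continuous functions on $\mathfrak H$ that are holomorphic in its interior, with the supremum norm. Let $\cM$ be the closure of the finite complex measures on $\mathfrak H$ in the dual of $\mathcal A$. Suppose that $h$ is bounded and continuous on $\mathfrak H^k$ and holomorphic inside. Integrating one variable at a time gives
\begin{equation}
\Big|\int h\,d\mu^1\cdots d\mu^k\Big|\le\sup|h|\prod_{l}\|\mu^l\|_\cM.
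\label{multi}
\end{equation}
The integral thus extends to a multilinear form $h[\mu^1,\dots,\mu^k]$ on $\cM$.

An interior vertex of a chain carries an independent copy of
\begin{equation}
\zeta=V-z+g_1+\dots+g_{K-1},\qquad\Im\zeta\ge\eta.
\end{equation}
By the Schur complement formula, a chain of length $\ell\ge1$ acts on its two endpoints through a random matrix $M\in\mathfrak H$. This matrix consists of the four corner entries of $(-Z-A_{\rm path})^{-1}$, where $Z={\rm diag}(\zeta_1,\dots,\zeta_\ell)$ and $A_{\rm path}$ is the adjacency matrix of the path. For $\ell=0$, $M=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. Let $\mu_\ell$ be the law of $M$, and let $\mu_\infty$ be the law of ${\rm diag}(g_1,g_2)$.

If at least one edge of the chain is absent, eq.~(\ref{rde}) shows that the endpoints see a matrix with law $\mu_\infty$. The alternating sum over the edges of the chain therefore produces $\mu_\ell-\mu_\infty$, and
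\begin{equation}
w_\Gamma(\boldsymbol\ell)=h_\Gamma[\mu_{\ell_1}-\mu_\infty,\dots,\mu_{\ell_n}-\mu_\infty,\ \dots],\qquad
h_\Gamma(z;M_1,M_2,\dots)=\Big\langle\Big(z-V-\sum_l\iota_lM_l\iota_l^{T}\Big)^{-1}_{11}\Big\rangle.
\label{hG}
\end{equation}
The matrix being inverted is $v\times v$. There is one variable for each chain and each edge of $D\cap S$, and $\iota_l$ sends the two basis vectors to the two endpoints. There is one more variable for each skeleton half-edge not in $S$, and then $\iota_l$ sends the second basis vector to zero. The arguments omitted in eq.~(\ref{hG}) are $\mu_0-\mu_\infty$ for the edges of $D\cap S$ and $\mu_\infty$ for these half-edges. There are at most $cv$ variables. The matrix has imaginary part at most $-\eta$, so $|h_\Gamma|\le1/\eta$ for every diagram.

It remains to continue the single series
\begin{equation}
\Lambda_{z,s}=\sum_{\ell\ge0}(sK)^\ell(\mu_\ell-\mu_\infty),
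\end{equation}
which converges in $\cM$ for $|s|<1/K$, to a neighborhood of $s=1$.

\subsection{The transfer operator}

Let $\phi\in\mathbb R^2$ and $t=|\phi|^2/2$. We identify the Schwartz space $\cS$ of functions of $t\ge0$ with the radial Schwartz functions of $\phi$. On $\cS$ a prime denotes $d/dt$. Put
\begin{equation}
\xi(t)=\langle e^{igt}\rangle,\qquad\beta(t)=\langle e^{i(V-z)t}\rangle,\qquad b(t)=\langle e^{i\zeta t}\rangle=\beta\xi^{K-1}.
\end{equation}
Let $U$ be the unitary operator on $L^2(\mathbb R^2)$ with kernel $(i/2\pi)e^{i\phi\cdot\psi}$. Define, on $L^2$ and on $L^2\oplus L^2$,
\begin{equation}
T=bU,\qquad\TT=\begin{pmatrix}ib'&-b\\b&0\end{pmatrix}U.
\end{equation}
The first is the analogue, for two replicas, of the fluctuation matrix of \cite{MPL}. When $b\in\cS$, the operators $T^2$ and $\TT^2$ have Schwartz kernels and are of trace class.

For a complex symmetric $\ell\times\ell$ matrix $Q$ with $\Im Q>0$, Gaussian integration gives
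\begin{equation}
\int\prod_{l=1}^\ell\frac{i\,d\phi_l}{2\pi}\exp\Big(\frac i2\sum_{k,l}Q_{kl}\,\phi_k\cdot\phi_l+i\sum_lJ_l\cdot\phi_l\Big)
=\frac{\exp\big(-\frac i2\sum_{k,l}Q^{-1}_{kl}J_k\cdot J_l\big)}{\det(-Q)}.
\end{equation}
Let $\Pi=\prod_l\left(\begin{smallmatrix}-\zeta_l&-1\\1&0\end{smallmatrix}\right)$. Then $\det(-Z-A_{\rm path})=\Pi_{11}$, and for a cycle of length $\ell\ge3$, $\det(-Z-A_{\rm cycle})=\Tr\Pi-2$. The matrix in $\TT$ is the average of one factor of $\Pi$ multiplied by $e^{i\zeta t}$. For a path the determinant therefore cancels:
\begin{equation}
\int e^{\frac i2\Tr M\Phi}\,\mu_\ell(dM)=-2\pi i\,[U\TT^\ell]_{11}(\phi,\psi),
\label{kernel}
\end{equation}
where $\Phi$ is the Gram matrix of $\phi$ and $\psi$. We call the left side the \emph{kernel} of the measure. For a cycle we obtain
\begin{equation}
\Tr T^\ell=\Big\langle\frac1{\Tr\Pi-2}\Big\rangle,\qquad\Tr\TT^\ell=1+2\Tr T^\ell\qquad(\ell\ge3).
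\label{traces}
\end{equation}
By Lidskii's theorem, the nonzero eigenvalues of either operator are the reciprocals of the poles of the generating function of these traces. The nonzero spectrum of $\TT$ thus consists of $1$ and the nonzero spectrum of $T$.

\begin{lemma}\label{l3}
Assume (A) or (B). Then $\xi$ and all its $z$-derivatives are bounded in $\cS$ for $z\in\Omega$. In particular $T$ extends continuously to $\overline\Omega$. For no $z\in\overline\Omega$ is $1/K$ an eigenvalue of $T$.
\end{lemma}

For $V=0$ this is explicit. We have $\xi=e^{igt}$, with $g$ smooth and $\Im g>0$ on $\overline\Omega$. Since $\zeta=-g-1/g$, eq.~(\ref{traces}) gives $\Tr T^\ell=g^\ell/(1-g^\ell)^2$, so the nonzero eigenvalues are $g,g^2,g^3,\dots$. The first two are not positive real numbers, and the others have modulus less than $1/K$. The first two are responsible for the divergent geometric series of \cite{MPL}. The proof with disorder is in Appendix~\ref{aA}.

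\begin{proposition}\label{p1}
Assume (A) or (B). For $z\in\Omega$, the function $s\mapsto\Lambda_{z,s}\in\cM$ continues meromorphically to $\mathbb C$. There is $\delta>0$ such that $\Lambda_{z,s}$, $\mu_\infty$ and $R_0$ are holomorphic and bounded, together with each of their $z$-derivatives, for $z\in\Omega$ and $|s-1|\le\delta$.
\end{proposition}

\begin{proof}
Equation~(\ref{traces}) relates the two spectra on all of $\overline\Omega$, by continuity of the traces. So $1-K\TT$ is invertible on this compact set, and $(1-sK\TT)^{-1}$ is uniformly bounded for $|s-1|\le\delta$. It is meromorphic in $s$, because $\TT^2$ is compact. Now
\[
\sum_{\ell\ge4}(sK)^\ell U\TT^\ell=(sK)^4\,U\TT^2(1-sK\TT)^{-1}\TT^2.
\]
A bounded operator placed between two Schwartz kernels gives a Schwartz kernel, which depends continuously on the three factors. All these kernels are invariant under $O(2)$. By Lemma~\ref{l4} in Appendix~\ref{aB}, a continuous linear map converts them into the corresponding elements of $\cM$.

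The same lemma applies to $\mu_2$, to $\mu_3$, and to $\mu_\infty$, whose kernel is $\xi\otimes\xi$. The last of these enters $\Lambda$ as $-\mu_\infty/(1-sK)$. The measure $\mu_0$ does not depend on $z$. The measure $\mu_1$ is the image of the law of ${\rm diag}(-1/\zeta,i)$ under $M\mapsto M_{11}\left(\begin{smallmatrix}1&1\\1&1\end{smallmatrix}\right)$, and that law has the Schwartz kernel $iUb'\otimes e^{-t}$. Finally, $R_0=i\int_0^\infty\beta\xi^c\,dt$. All the bounds now follow from Lemma~\ref{l3}.
\end{proof}

Define $W_\Gamma(z,s)$ by inserting $\Lambda_{z,s}$ for every chain in eq.~(\ref{hG}). For small $s$ it equals $\sum_{\boldsymbol\ell}(sK)^Lw_\Gamma(\boldsymbol\ell)$. If $\eta\ge\eta_0$, this series converges for $|s|<4$, and its Taylor coefficients at $s=1$ are the $W_{\Gamma,j}$. We take this as their definition in all of $\Omega$. Equation~(\ref{multi}) and Cauchy's estimate give
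\begin{equation}
|W_{\Gamma,j}(z)|\le C^{r+m+j}/\eta\qquad(z\in\Omega).
\label{near}
\end{equation}

For $r=1$ the factor $1/\eta$ can be dropped. By eq.~(\ref{euler}) the root then has degree at most two, so it carries a cavity field $g$. The root entry in eq.~(\ref{hG}) has the form $-1/(g+\omega)$ with $\Im\omega>0$. Its average over $g$ is $i\int_0^\infty e^{i\omega t}\xi(t)\,dt$, which is bounded, and eq.~(\ref{multi}) applies to the remaining variables.

\section{The loop series and the final expressions for the corrections}\label{s5}

\subsection{$\eta\ge2/N$: the resolvent}

Let $\mathbb U_L$ be the infinite connected $c$-regular graph with exactly one cycle, of length $L$. Let $G^L$ be the resolvent of our model on $\mathbb U_L$.

\begin{theorem}\label{t1}
Assume (A) or (B). There are $\kappa>0$ and holomorphic functions $R_1,R_2,\dots$ on $\Omega$, independent of $N$, with the following property. For every $q\ge0$, all large $N$, all $\lambda\in I$ and all $2/N\le\eta\le\eta_0$,
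\begin{equation}
\Big|R^{(N)}(z)-\sum_{k=0}^q\frac{R_k(z)}{N^k}\Big|\le C_q\Big(\frac1{N^{q+1}\eta}+e^{-\kappa N\eta}\Big).
\end{equation}
We have $|R_k|\le C_k/\eta$, and $R_0$ and $R_1$ are bounded. The function $R_1$ is the analytic continuation of the loop series
\begin{equation}
R_1(z)=\sum_{L\ge3}\frac{K^L}{2L}\sum_{x\in\mathbb U_L}\Big(\langle G^L_{xx}(z)\rangle-R_0(z)\Big),
\label{R1}
\end{equation}
which converges for $\eta\ge\eta_0$.
\end{theorem}

\begin{proof}
For a small fixed $\epsilon>0$, define on $\Omega$
\[
\widetilde R^{(N)}=R_0+\frac1{\pi_N}\sum_{r+m+j\le\epsilon N}u_\Gamma N^{-r}\alpha_jW_{\Gamma,j}.
\]

\emph{Expansion of $\widetilde R^{(N)}$.} Put $d=r+j/2$. By Lemma~\ref{l2} and eq.~(\ref{near}), the terms with given $r,m,j$ add up to at most
\[
\frac{C^m}{\eta\sqrt{m!}}\Big(\frac{Cd}{N}\Big)^{d}.
\]
Choose $\epsilon$ with $C\epsilon\le1/2$. The terms with $d\ge q+1$ then contribute $O(N^{-q-1}/\eta)$.

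Finitely many pairs $(r,j)$ remain. By eq.~(\ref{alpha}), $\alpha_j$ is a holomorphic function of $1/N$, bounded by $C^{r+m+j}$, on a disc of radius $1/[C(r+m+j)]$. For small $\epsilon$ the actual value of $1/N$ lies within half that radius. The Taylor coefficients and remainders of a given order thus grow at most exponentially in $m$, and are summable against $1/\sqrt{m!}$.

The factor $\pi_N$ is the same sum over the diagrams with $S=\emptyset$, with $j=0$ and $W_{\Gamma,0}=1$. These diagrams have $0\le r\le m$, so $\pi_N$ also has an expansion in $1/N$, with a positive leading term. Hence
\begin{equation}
\widetilde R^{(N)}=\sum_{k=0}^qN^{-k}R_k+O(N^{-q-1}/\eta)\qquad\text{on }\Omega.
\label{tilde}
\end{equation}
For $k\ge1$, $R_k$ is a linear combination of the $W_{\Gamma,j}$ with $r+j/2\le k$. The absolute values of its coefficients with given $m$ add up to at most $C_k^{m+1}/\sqrt{m!}$. This gives the stated bounds on $R_k$.

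\emph{Propagation of the error.} Let $\Delta=R^{(N)}-\widetilde R^{(N)}$. By eq.~(\ref{far}), $|\Delta|\le e^{-\kappa N}$ at $\eta=\eta_0$. By eq.~(\ref{tilde}) with $q=0$, there is $B\ge1$ with $|\widetilde R^{(N)}|\le B$ for $\eta\ge1/N$. Since $\Im R^{(N)}>0$, we have $\Im\Delta\ge-B$ there. So
\[
\Theta=\frac{\Delta}{\Delta+2iB}
\]
is holomorphic, with $|\Theta|\le1$ and $|\Theta|\le|\Delta|$. Write $I'=(\lambda_-,\lambda_-+\pi/\vartheta)$. The maximum principle in the rectangle $1/N<\eta<\eta_0$ gives the two-constants estimate
\[
\ln|\Theta(z)|\le-\kappa N\,\sin[\vartheta(\lambda-\lambda_-)]\,\frac{\sinh[\vartheta(\eta-1/N)]}{\sinh(\vartheta\eta_0)}.
\]
For $\lambda\in I$ and $\eta\ge2/N$ we get $|\Theta|\le e^{-\kappa N\eta}$, with a smaller $\kappa$. Hence $|\Delta|=2B|\Theta|/|1-\Theta|\le Ce^{-\kappa N\eta}$.

\emph{The first coefficient.} Let $\eta\ge\eta_0$. We have $R^{(N)}-R_0=\sum_{S\ne\emptyset}w(S)\,\Prob(S\subset\cP\mid\cP\text{ simple})$. Multiply by $N$ and group the terms by the shape of $S$. The estimates leading to eq.~(\ref{far}), with $m=0$, allow dominated convergence. Only the shapes with $r=1$ survive. Such a shape is a cycle joined to the root by a path, possibly of length zero.

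The mean number of cycles of length $L\ge3$ tends to $K^L/2L$ \cite{Bollobas,Wormald}, and the mean number of connected subgraphs of bounded size with two cycles tends to zero. The possible positions of the root are therefore the vertices $x$ of $\mathbb U_L$. By Lemma~\ref{l1}, $w$ vanishes on the nonempty proper subsets of $S$. So $w(S)=\mathcal G(S)-R_0=\langle G^L_{xx}\rangle-R_0$, and $N(R^{(N)}-R_0)$ tends to the series (\ref{R1}).
\end{proof}

For $\eta\ge\eta_0$ the first step applies directly to the convergent series (\ref{series}), so eq.~(\ref{main}) holds there too. At $\eta=2/N$ the theorem shows that the mean number of eigenvalues in any subinterval of $I$ of length $1/N$ is bounded. This Wegner estimate holds, for example, for weak Bernoulli disorder.

For $V=0$ we can evaluate eq.~(\ref{R1}). The Green function of the tree at distance $l$ is $R_0g^l$. If $x$ is at distance $j$ from the cycle, summing over its lifts to the tree gives $G^L_{xx}-R_0=2R_0g^{2j}g^L/(1-g^L)$. The sum of $g^{2j}$ over $x$ is $L(1-g^2)/(1-Kg^2)$. Since $dg/dz=-g^2/(1-Kg^2)$,
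\begin{equation}
R_1=\frac{g}{1-Kg^2}\sum_{L\ge3}\frac{K^Lg^L}{1-g^L}=\frac{g}{1-Kg^2}\sum_{k\ge1}\frac{(Kg^k)^3}{1-Kg^k}=\frac{d\Xi}{dz},
\label{clean}
\end{equation}
where, with principal logarithms,
\begin{equation}
\Xi=\sum_{k\ge1}\frac1k\Big[\ln(1-Kg^k)+Kg^k+\frac{K^2g^{2k}}2\Big].
\label{Xi}
\end{equation}
The sums over $k$ converge up to the bulk and give the continuation. On the bulk $g/(1-Kg^2)=i/\sqrt{\lambda_b^2-\lambda^2}$. Thus $\pi^{-1}\Im R_1$ is eq.~(\ref{mpl}), summed as in \cite{MPL}.

\subsection{$\eta=0$: the number of eigenvalues}

Let $\cN(\lambda)$ be the number of eigenvalues of $H$ that do not exceed $\lambda$. For $V=0$ we use the following result of He, Huang and Wang \cite[Theorem 1.1]{HHW}, obtained independently in \cite{OAI}:

\smallskip
\emph{For fixed $c\ge3$ and $|\lambda|<\lambda_b$, the point process $\sum_l\delta_{N\pi\rho_0(\lambda)(\lambda_l-\lambda)}$ of the eigenvalues $\lambda_l$ of $A$ converges in distribution, for the vague topology, to the ${\rm Sine}_1$ process, which has constant intensity $1/\pi$.}
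\smallskip

\begin{theorem}\label{t2}
Suppose either that $V=0$ and $I\subset(-\lambda_b,\lambda_b)$, or that (B) holds. For every $\lambda\in I$,
\begin{equation}
\langle\cN(\lambda)\rangle=N\int_{-\infty}^\lambda\rho_0+\cN_1(\lambda)+o(1),\qquad
\cN_1(\lambda)=\frac1\pi\int_0^\infty\Re R_1(\lambda-i\eta)\,d\eta.
\label{count}
\end{equation}
Consequently eq.~(\ref{interval}) holds for $[\lambda,\lambda']\subset I$, with $\rho_1=\pi^{-1}\Im R_1(\,\cdot-i0)$ defined almost everywhere. For $V=0$, $\cN_1=\pi^{-1}\Im\Xi$, with $\Xi$ as in eq.~(\ref{Xi}) and $g$ as in eq.~(\ref{mpl}).
\end{theorem}

\begin{proof}
\emph{The smoothed count.} Let $f_\tau(x)=\frac12+\frac1\pi\arctan\frac{\lambda-x}\tau$. For fixed $y\ge2$,
\begin{equation}
N\int f_{y/N}\,d(\rho^{(N)}-\rho_0)=\frac N\pi\int_{y/N}^\infty\Re(R^{(N)}-R_0)\,d\eta=\cN_1(\lambda)+O(e^{-\kappa y})+o(1).
\label{smoothcount}
\end{equation}
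For $\eta\le\eta_0$ we used Theorem~\ref{t1} with $q=1$ and the boundedness of $R_1$. For $\eta\ge\eta_0$ we used eq.~(\ref{far}) and dominated convergence.

\emph{Removing the smoothing.} Let $\nu_N$ be the image of $N\rho^{(N)}$ under $x\mapsto u=N(\lambda-x)$. By Theorem~\ref{t1},
\begin{equation}
\int\frac{y\,\nu_N(du)}{u^2+y^2}=\Im R^{(N)}(\lambda-iy/N)=\pi\rho_0(\lambda)+O(e^{-\kappa y})+o(1).
\label{poisson}
\end{equation}
So the $\nu_N$ are locally bounded. We show below that each of their vague limit points is a multiple of Lebesgue measure. For $u\ne0$,
\[
\mathbf 1_{x\le\lambda}-2f_{y/N}(x)+f_{2y/N}(x)=\frac1\pi\Big(2\arctan\frac yu-\arctan\frac{2y}u\Big).
\]
This function of $u$ is odd, bounded, continuous away from $0$, and $O(|u|^{-3})$. Its integral against $\nu_N$ therefore tends to zero, the tails being controlled by eq.~(\ref{poisson}). The same holds with $\rho_0$ in place of $\rho^{(N)}$, since $\rho_0$ has a continuous density on $I'$. Letting $N\to\infty$ and then $y\to\infty$ in eq.~(\ref{smoothcount}) proves eq.~(\ref{count}). Equation~(\ref{interval}) follows by Cauchy's theorem, and the formula for $V=0$ follows from eq.~(\ref{clean}).

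\emph{The limit points for $V=0$.} Let $\nu$ be one. By the theorem quoted above and Fatou's lemma, $\nu'=\nu-\rho_0(\lambda)\,du$ is a nonnegative measure. By eq.~(\ref{poisson}), $\int y^2(u^2+y^2)^{-1}\nu'(du)\le Cye^{-\kappa y}$. Letting $y\to\infty$ gives $\nu'=0$.

\emph{The limit points under (B).} Let $\sigma_x$ be the spectral measure of $H$ at the vertex $x$. We use spectral averaging \cite{Wegner}: with all other variables fixed, $\int\sigma_x\,dV_x$ is at most Lebesgue measure. In particular $\rho^{(N)}=\langle\sigma_1\rangle$ has a bounded density.

Given $\epsilon>0$, choose a smooth compactly supported $\tilde p$ with $0\le\tilde p\le p$ and $\int(p-\tilde p)\le\epsilon$, such that $p$ is bounded away from zero on its support. Put $\tilde\rho=\langle(\tilde p/p)(V_1)\,\sigma_1\rangle$. For a test function $f$ we have $f'(H)_{xx}=\partial_{V_x}\Tr f(H)$. Integration by parts and the symmetry between vertices give
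\[
\int f'\,d\tilde\rho=-\Big\langle f(H)_{11}\sum_x\frac{\tilde p'(V_x)}{p(V_x)}\Big\rangle.
\]
The summands are independent, bounded and centered. Spectral averaging in $V_1$ bounds the right side by $C_\epsilon\sqrt N\|f\|_1$. The density of $\tilde\rho$ is thus Lipschitz with constant $C_\epsilon\sqrt N$.

Let $x$ be a neighbor of the root. The eigenvalue equation at $x$ gives $\sigma_1\le C(1+V_x^2)\sigma_x+C\sum_{x'}\sigma_{x'}$ on $I'$, where $x'$ runs over the other neighbors of $x$. Spectral averaging at fixed $V_1$ then gives $0\le\rho^{(N)}-\tilde\rho\le C\epsilon$ on $I'$. So the density of $\rho^{(N)}$ varies by at most $C\epsilon+o(1)$ over distances $O(1/N)$. Since $\epsilon$ is arbitrary, the limit points have constant density.
\end{proof}

For $V=0$ and $\lambda=0$ the constant is
\begin{equation}
\cN_1(0)=\frac1\pi\sum_{k\text{ odd}}\frac{(-1)^{(k-1)/2}}k\Big[K^{1-k/2}-\arctan K^{1-k/2}\Big].
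\end{equation}
A random cubic graph thus has on average $N/2+0.137\ldots+o(1)$ nonpositive eigenvalues.

Also, $\cN_1\to1/4$ as $\lambda\downarrow-\lambda_b$ and $\cN_1\to-5/4$ as $\lambda\uparrow\lambda_b$. These values correspond to a weight $1$ for the isolated eigenvalue and a weight $1/4$ for each of the edge terms noticed in \cite{MPL}.

\subsection{$\eta=0$: the density for smooth disorder}

Without disorder $\rho^{(N)}$ is a finite sum of atoms, so it has no pointwise expansion. Smooth disorder removes this obstruction.

\begin{theorem}\label{t3}
Let $p$ be a positive Schwartz function with $\int(p^{(l)})^2/p<\infty$ for every $l$, for example a Gaussian of any variance. Then the functions $\rho_k=\pi^{-1}\Im R_k(\,\cdot-i0)$ are smooth on $\mathbb R$. For every $q$, uniformly on compact sets,
\begin{equation}
\rho^{(N)}(\lambda)=\sum_{k=0}^qN^{-k}\rho_k(\lambda)+O(N^{-q-1}).
\end{equation}
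\end{theorem}

\begin{proof}
Assumption (B) holds for every $I$. In $h_\Gamma$ and in $R^{(N)}$, the variable $z$ enters through $z-V$. Integration by parts turns $\partial_z$ into $\mathcal D=\sum_x\partial_{V_x}$, acting on $\prod_xp(V_x)$. We then integrate over $V_1$ first. This gives the Stieltjes transform of a derivative of $p$, which is bounded. Hence $|\partial_z^lh_\Gamma|\le C_lv^l$. By Proposition~\ref{p1}, $|\partial_z^lW_{\Gamma,j}|\le C_l^{r+m+j}$, so every derivative of every $R_k$ is bounded on $\Omega$.

For $R^{(N)}$, group the terms of $(\mathcal D^l\prod p)/\prod p$ by the set of vertices that are differentiated. Each factor $p^{(j)}/p$ with $j\ge1$ is centered and square integrable. The $O(N^l)$ groups are therefore orthogonal, and $\|\mathcal D^l\prod p\|_1\le C_lN^{l/2}$. Applying this to the variables other than $V_1$ gives $|\partial_z^lR^{(N)}|\le C_lN^{l/2}$ for all $\eta>0$.

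Let $\Delta=R^{(N)}-\sum_{k\le q+1}N^{-k}R_k$, $\tau=N^{-3/4}$ and $l=4(q+1)$. The $l$-th finite difference of $\Delta$ on the points $\lambda-ij\tau$, $0\le j\le l$, is $O(\tau^lN^{l/2})=O(N^{-q-1})$. By Theorem~\ref{t1}, the values with $j\ge1$ are $O(N^{-q-1})$. So is the value at $j=0$.
\end{proof}

\section{Final remarks}\label{s6}

The formal summation in \cite{MPL} is an analytic continuation in a variable $s$ conjugate to the length of the chains. The same continuation works for every diagram, at a bounded cost per chain. This is why a number of orders proportional to $N$ can be kept, and why the expansion reaches the level spacing. With disorder, the continuation requires that $1/K$ not be an eigenvalue of $T$. Under (B) this holds regardless of localization. For the disorder of Theorem~\ref{t3}, every finite size correction to the density of states is therefore smooth at the mobility edge.

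Several questions are left open. We have not treated the scaling windows at the band edges, or strong disorder without a density. The error in Theorem~\ref{t2} comes with no rate. Quantities that detect localization, such as the inverse participation ratio, involve resolvents on both sides of the real axis, and our estimates do not apply to them.

\appendix

\section{The spectrum of the transfer operator}\label{aA}

We prove Lemma~\ref{l3}. Regularity of $\xi$ in $z$ implies regularity of the density of states of the tree, which was studied near Cauchy disorder in \cite{AK} and at strong disorder in \cite{DK}. Our treatment of (A) follows the perturbative idea of \cite{Klein}.

Let $P$ be a homogeneous harmonic polynomial on $\mathbb R^2$ of degree $k-1$, and let $\Im\omega>0$. Hecke's identity reads
\begin{equation}
U(Pe^{i\omega t})=(-1/\omega)^k\,Pe^{-it/\omega}.
\label{hecke}
\end{equation}
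Put $a=\beta\xi^K$, which is in $\cS$ for $\eta>0$. Equations~(\ref{rde}) and (\ref{hecke}) give
\begin{equation}
\xi=iUa',\qquad\xi'=iUa.
\label{fix}
\end{equation}

For $X\in\cS$ with $X(0)=0$, define the vector field $JX=\phi X/t$. Then ${\rm div}\,JX=2X'$, so $iUX'=\frac12\phi\cdot UJX$. Since $UJX$ is again $\phi$ times a radial function,
\begin{equation}
J(iUX')=UJX.
\label{J}
\end{equation}

\subsection{Bounds on $\xi$}

We first show that a bound on $\|\xi\|_2$ gives bounds on all Schwartz seminorms of $\xi$. These depend only on that bound, on $\Omega$ and on the moments of $V$.

We have $|\xi|\le1$ and $K\ge2$, so $a\in L^1\cap L^\infty$. On radial functions $U$ has the kernel $iJ_0(2\sqrt{tu})$, with $J_0$ the Bessel function. It thus maps $L^1\cap L^\infty$ to square integrable functions that are $O((1+|\phi|)^{-1/2})$. By eq.~(\ref{fix}), $\xi'$ is such a function. Then $a'=\beta'\xi^K+K\beta\xi^{K-1}\xi'$ is in $L^1\cap L^\infty$, so $\xi$ is such a function too.

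Let $L^2_s$ be the space of $X$ with $(1+|\phi|)^sX\in L^2$, and let $Q^s=L^2_s\cap H^s(\mathbb R^2)$. The operator $U$ exchanges $L^2_s$ and $H^s$. All $t$-derivatives of $\beta$ are bounded, so $\beta$ and $\beta'$ are multipliers of $Q^s$, by Leibniz's rule and interpolation.

Suppose that $\xi,\xi'\in Q^s$. The products $\xi^K$ and $\xi^{K-1}\xi'$, and hence $a$ and $a'$, are then in $L^2_{s+1/2}$. So $\xi,\xi'\in H^{s+1/2}$. Since $H^{s+1/2}\cap L^\infty$ is an algebra, the two products are in $Q^{s+1/2}$. So are $a$ and $a'$, and therefore $\xi$ and $\xi'$. Induction from $s=0$ proves the claim.

Under (B), $\beta$ and $\beta'$ are bounded in $L^2$ by Plancherel's theorem. Then $\|\xi'\|_2\le\|\beta\|_2$ and $\|\xi\|_2\le\|\beta'\|_2+K\|\xi'\|_2$. So $\xi$ is bounded in $\cS$ on $\Omega$.

Next suppose that $\xi$ is bounded in $\cS$ on $\Omega$, and that $(1-KT)^{-1}$ is uniformly bounded on the orthogonal complement of the radial functions. Then all $z$-derivatives of $\xi$ are bounded in $\cS$. To see this, write $\partial_z^la=Kb\,\partial_z^l\xi+X_l$. The function $X_l$ involves only lower derivatives of $\xi$, and $X_l(0)=0$. Equations~(\ref{fix}) and (\ref{J}) give
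\[
(1-E)\,J\partial_z^l\xi=UJX_l,\qquad E=KUb=KUTU^{-1}.
\]
Now $(1-E)^{-1}=1+E+E^2(1-E)^{-1}$, and $E^2$ maps $L^2$ boundedly to the Schwartz space. The bounds follow by induction on $l$.

\subsection{Weak disorder}

Assume (A), with $V_0\le1$. A superscript $0$ refers to $V=0$, for which $(1-KT^0)^{-1}$ is bounded on $\overline\Omega$. Let $Y=\xi-\xi^0$. Then $|a-a^0-Kb^0Y|\le C|Y|^2+V_0t|\xi|$. Equations~(\ref{fix}) and (\ref{J}) give
\begin{equation}
\|JY\|_2\le C_1\big(\|Y\|_\infty\|JY\|_2+V_0\|t^{1/2}\xi\|_2\big).
\label{pert}
\end{equation}

As long as $\|Y\|_2\le1$, $Y$ stays in a fixed compact subset of $\cS$. On that set, if one of $\|Y\|_2$, $\|Y\|_\infty$ and $\|JY\|_2$ tends to zero, so do the others. Choose $\tau<1$ such that $\|Y\|_2\le\tau$ implies $C_1\|Y\|_\infty\le1/2$. By eq.~(\ref{pert}), it then implies $\|JY\|_2\le CV_0$, and hence $\|Y\|_2\le\tau/2$ if $V_0$ is small.

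The norm $\|Y\|_2$ is continuous on $\Omega$. It is small at $\eta=\eta_0$, where $|g-g^0|\le V_0/\eta_0^2$. These bounds therefore hold on all of $\Omega$. It follows that $\|T-T^0\|=\|b-b^0\|_\infty$ tends to zero uniformly as $V_0\to0$. For small $V_0$, $(1-KT)^{-1}$ is thus uniformly bounded. This proves Lemma~\ref{l3} under (A).

\subsection{Disorder of any strength: the nonradial modes}

Assume (B). The laws of $g$ are tight, since $\Prob(|g|>R)\le2\|p\|_\infty/R$. Every sequence in $\Omega$ thus has a subsequence $z_n\to z_*$ along which $g$ converges in law and $\xi$ converges in $\cS$. The limit law solves eq.~(\ref{rde}) at $z_*$. In this subsection, symbols without a subscript refer to the limit.

Either $\Im g>0$ almost surely, or $z_*=\lambda$ is real and $g$ is almost surely real. Indeed, for real $z_*$ eq.~(\ref{rde}) gives $\Prob(g\in\mathbb R)=\Prob(g\in\mathbb R)^K$.

In the real case the support of $g$ is all of $\mathbb R$. Its closure in $\mathbb R\cup\{\infty\}$ is invariant under $x\mapsto1/(\lambda-V-Kx)$ for every $V$ in the support of $p$. If $|V-\lambda|<\lambda_b$, this map is conjugate to a rotation. By (B) there are uncountably many such $V$, so one of the rotations is irrational.

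Suppose that $KT\varphi=\varphi$ with $\varphi\ne0$. Then $\varphi$ is a Schwartz function. Since $T$ commutes with $O(2)$, we may take $\varphi$ to be $P=(\phi_1+i\phi_2)^{k-1}$ times an element of $\cS$, for some $k\ge1$. For $\Im\omega\ge0$ put
\[
f(\omega)=\int\varphi\,\overline P\,e^{i\omega t}\,d\phi,\qquad F(\omega)=\int(U\varphi)\,\overline P\,e^{i\omega t}\,d\phi.
\]
By eq.~(\ref{hecke}), $F(\omega)=(-1/\omega)^kf(-1/\omega)$. The eigenvalue equation says that $f(\omega)=K\langle F(\zeta+\omega)\rangle$. Integrating by parts $k$ times in $t$ gives
\begin{equation}
\big|K\langle F(\zeta_z+\omega)\rangle-f(\omega)\big|\le\|b_z-b\|_*\,(1+|\omega|)^{-k}
\label{approx}
\end{equation}
for some Schwartz seminorm $\|\cdot\|_*$.

We claim that
\begin{equation}
K\langle|F(\zeta+\omega)|\rangle>|f(\omega)|\qquad\text{whenever }\Im\omega\ge0.
\label{strict}
\end{equation}
Otherwise, after multiplying $\varphi$ by a phase, $F(\zeta+\omega)$ is almost surely real. Then $F$ is real on a whole horizontal line. If $\Im\zeta>0$, this follows by conditioning on the cavity fields, since $V$ has a density and $F$ is analytic. If $\zeta$ is real, it follows because $\zeta$ has full support. But $F$ is the Fourier transform of a square integrable function on $t\ge0$, so the integral of $F^2$ along the line is zero. Thus $F=0$, a contradiction.

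Now let $k\ge2$. For functions $h\ge0$ on the closed upper half-plane, define at the point $z_n$
\[
\mathcal L_nh(\omega)=K\big\langle|\zeta+\omega|^{-k}\,h\big({-1}/(\zeta+\omega)\big)\big\rangle_{z_n},\qquad
\mathcal E_n(h)=\big\langle(\Im g)^{k/2}h(g)\big\rangle_{z_n}.
\]
Equation~(\ref{rde}) gives $|g|^2\sum_{l\le K}\Im g_l\le\Im g$, the familiar conservation of current \cite{MD}. Since $k\ge2$ and the $g_l$ are exchangeable,
\begin{equation}
\mathcal E_n(\mathcal L_nh)=\Big\langle h(g)\sum_{l\le K}\big(|g|^2\Im g_l\big)^{k/2}\Big\rangle_{z_n}\le\mathcal E_n(h).
\label{current}
\end{equation}

Let $h_R=\mathbf 1_{|\omega|\le R}$ and $h_*=(1+|\omega|)^{-k}$. By tightness and the boundedness of $p$, we can fix $R$ such that $\mathcal L_nh_R\ge h_*/C$ for all $n$. Hence $0<\mathcal E_n(h_*)\le C\mathcal E_n(h_R)$.

On the other hand, $\mathcal L_n|f|(\omega)=K\langle|F(\zeta+\omega)|\rangle_{z_n}$ converges uniformly for $|\omega|\le R$. Equations~(\ref{approx}) and (\ref{strict}) therefore give
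\[
\mathcal L_n|f|\ge|f|+\kappa h_R-o(1)\,h_*
\]
for some $\kappa>0$. By eq.~(\ref{current}), $\kappa\,\mathcal E_n(h_R)\le o(1)\,\mathcal E_n(h_*)$. This is a contradiction.

No limit operator has the eigenvalue $1/K$ with $k\ge2$. By compactness, $(1-KT)^{-1}$ is uniformly bounded on the orthogonal complement of the radial functions. So all $z$-derivatives of $\xi$ are bounded in $\cS$, and $b$ is a Lipschitz function from $\overline\Omega$ to $\cS$.

\subsection{Disorder of any strength: the radial mode}

It remains to exclude $k=1$. This is the mode that produces the isolated eigenvalue when $V=0$, and eq.~(\ref{current}) is not available for it.

View the Bethe lattice as the Cayley graph of the free product of $c$ groups of order two, with origin $o$. Consider the square integrable functions of the potential. Moving the origin to a neighbor acts on them by a unitary involution. The sum of these $c$ involutions and of multiplication by $V_o$ is a real self-adjoint operator $\mathcal H$.

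Fix a bounded real function $\theta$. Let $u_o=(z-\mathcal H)^{-1}\theta(V_o)$, and let $u_x$ be its translates. Then $(z-V_x)u_x-\sum_{x'\sim x}u_{x'}=\theta(V_x)$.

For a directed edge $x\to x'$, let $g$ be the cavity field of the branch containing $x$, and put $y=u_x-gu_{x'}$. In terms of the pairs $(g_l,y_l)$ on the incoming edges,
\begin{equation}
y=g\Big(\theta(V)+\sum_{l\le K}y_l\Big),\qquad u_o=\frac{\theta(V)+\sum_{l\le c}y_l}{z-V-\sum_{l\le c}g_l}.
\label{yrec}
\end{equation}
For $\eta>K$ the first relation can be iterated in $L^2$. It shows that $y$ depends only on the potentials in the branch, and in the same way for all directed edges. By analyticity in $z$ this remains true for all $\eta>0$. The pairs $(g_l,y_l)$ in eq.~(\ref{yrec}) are thus independent copies of $(g,y)$, independent of $V$.

Let $f,F$ come from a radial eigenfunction at $z_*\in\overline\Omega$. Multiply the first relation by $f(g)$, use $gf(g)=F(\zeta+g_K)$, and average. By eq.~(\ref{approx}) the terms containing $y$ nearly cancel:
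\begin{equation}
\big|\langle\theta(V)\,gf(g)\rangle_z\big|\le C|z-z_*|\,\Big\langle\frac{|y|}{1+|g|}\Big\rangle\le C|z-z_*|\,\|u_o\|_2.
\label{solv}
\end{equation}
If $z_*$ is not real, the right side vanishes at $z=z_*$. If $z_*=\lambda$ is real, we take $z=\lambda-i\eta$ and show that $\eta\|u_o\|_2\to0$.

By the spectral theorem, $-i\eta u_o$ converges in $L^2$ to the projection $u_*$ of $\theta(V_o)$ onto $\ker(\mathcal H-\lambda)$. This function is real. The pairs $(g,-i\eta y)$ are tight, and along a subsequence they converge in law to some $(g,y^*)$. By eq.~(\ref{yrec}),
\[
u_*\overset d=\frac{\sum_{l\le c}y_l^*}{\lambda-V-\sum_{l\le c}g_l}.
\]
Condition on the pairs. If $\Im g>0$, this ratio is real for almost all $V$ only when the numerator vanishes. So $u_*=0$.

If $g$ is real, let $I_0$ be an open interval on which $p$ is bounded away from zero. Square integrability in $V$ forces $\sum y_l^*=0$ whenever $\lambda-\sum g_l\in I_0$. This holds for every such $c$-tuple of points in the support of $(g,y^*)$. The first coordinates of the support are dense in $\mathbb R$. Two points whose first coordinates differ by less than $|I_0|$ can thus be completed to such tuples by the same $c-1$ points, so their second coordinates agree. Hence $y^*$ is constant, and $cy^*=0$. Again $u_*=0$.

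In all cases eq.~(\ref{solv}) gives, at $z_*$,
\[
\int dV\,p(V)\,\theta(V)\int_0^\infty e^{i(V-z_*)t}\,\xi(t)^K\,(U\varphi)(t)\,dt=0
\]
for every $\theta$. The inner integral is holomorphic for $\Im V>0$, is continuous up to the real axis, and vanishes on $I_0$. It therefore vanishes identically. So $\xi\,U\varphi=0$, and $\varphi=KbU\varphi=0$. This completes the proof of Lemma~\ref{l3}.

\section{Correspondence between kernels and functionals}\label{aB}

We use the Schwartz space version of the Schwarz-Mather theorem, due to Astengo, Di Blasio and Ricci \cite[Theorem 6.1]{ADR}:

\smallskip
\emph{Let a compact group act orthogonally on $\mathbb R^k$, and let $P_1,\dots,P_l$ be homogeneous generators of its invariant polynomials. There is a continuous linear map $f\mapsto\tilde f$ from invariant Schwartz functions on $\mathbb R^k$ to Schwartz functions on $\mathbb R^l$ such that $f=\tilde f(P_1,\dots,P_l)$.}
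\smallskip

\begin{lemma}\label{l4}
There is a continuous linear map from the $O(2)$-invariant Schwartz functions of $(\phi,\psi)$ to $\cM$ with the following property. If such a function is the kernel of a finite measure $\mu$ on $\mathfrak H$, its image is $\mu$.
\end{lemma}

\begin{proof}
The invariant polynomials are generated by the entries of the Gram matrix $\Phi$. Extend the given function to a Schwartz function of all real symmetric $\Phi$. Write the extension as $\int e^{\frac i2\Tr X\Phi}\varrho(X)\,dX$, with $X$ real symmetric. We take $\varrho(X)\,dX$ as the image. It is a finite measure on $\mathfrak H$ with the given kernel.

It remains to show that a finite measure with zero kernel annihilates every $h\in\mathcal A$. Every positive semidefinite $\Phi$ is a Gram matrix. The measure thus annihilates $\int_{\Phi\ge0}e^{\frac i2\Tr M\Phi}\gamma(\Phi)\,d\Phi$ for every $\gamma\in L^1$.

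Let $h_0$ be such a transform of a smooth probability density with compact support in the cone $\Phi>0$. Then $h(M)h_0(\epsilon M)$ belongs to the Hardy space $H^2$ of the tube $\Im M>0$. By the Paley-Wiener theorem \cite[Ch.~III]{SW}, it is the transform of a square integrable function on the cone. After the shift $M\mapsto M+i\epsilon$ it is the transform of an integrable function, and so it is annihilated. As $\epsilon\to0$ the shifted functions converge to $h$ pointwise and boundedly on $\mathfrak H$.
\end{proof}

\end{document}
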